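\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MN}{\mathcal{M_N}}
\newcommand{\MF}{\mathcal{M_F}}

\title{\textbf{CV-MP Revisited: A Short Proof of Queue Stability with Bounded Link Densities and Unblocked Sources}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-pressure (MP) signal control is valued for its queue stability guarantees. Tan, Sun, Liu, Rinaldi and van Lint stated such guarantees for MP controllers with spatiotemporal weights, and for CV-MP, which uses the travel times of connected vehicles (CVs) under full or heterogeneous partial penetration. In their model, densities on real links are assumed bounded and a nonempty source queue discharges at its saturated flow rate. Their proof also takes the conditional mean of the arrival rate to be the average demand. Under these assumptions, we derive all three of their stability theorems, on the whole interior of the admissible demand region, from one scalar identity for a source queue. No network Lyapunov functional, travel time bound or calculation with penetration rates is needed. The proof shows that the guarantee comes from the model assumptions: it holds for any signal policy whose trajectory satisfies them. We also show that these assumptions cannot simply be omitted. In particular, if spillback can block the sources, CV-MP can be unstable at a single fully connected intersection with strictly admissible demand.
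\end{abstract}

\section{Introduction}\label{sec:intro}

Urban signal control has to work on networks that are too large for centralized real-time optimization. Max-pressure (MP) control responds with a local rule: each intersection serves the phase with the largest weighted difference between upstream and downstream traffic states. The rule comes from packet scheduling \citep{tassiulas1992}, and \citet{varaiya2013} proved that it stabilizes signalized networks of point queues. \citet{li2019} moved to continuum dynamics, weighted vehicles by position, and analyzed stability with a double-integral Lyapunov functional.

Connected vehicles (CVs) make time-dependent weights available as well. \citet{tan2025cv} proposed CV-MP, which weights each CV by its normalized link travel time. Their Theorem~1 gives stability for a class of spatiotemporal weights, and their Theorems~2 and~3 give stability of CV-MP in fully and partially connected environments. (Numbering and assumptions refer throughout to the May 2025 arXiv version.) The proof splits the drift of a double-integral functional into eight terms. Further lemmas bound spatial integrals, bound vehicle travel times, and relate observed pressures to true ones. The analysis of Transit-MP \citep{tan2025transit} follows the same route.

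The closest precedent for our argument is the observation of \citet{li2019} that, when real links have finite storage, stability is a statement about the source queues. They caution that their sources cannot be analyzed in isolation, because downstream supply limits the source outflow. \citet{zhu2026} likewise use a drift criterion whose negative term contains only source queues, in a model with receiving constraints and maximum red times, and they retain Lyapunov terms for the real movements. \emph{The source equation of \citet{tan2025cv}, however, has no supply constraint, so in their model each source can be analyzed in isolation.} What remains is the textbook quadratic estimate for a single queue \citep{neely2010}, which we prove in full.

This note makes the following contributions:
\begin{itemize}
\item We give one short proof of Theorems~1--3 and Corollary~3.1 of \citet{tan2025cv}. It uses only assumptions that their proof also uses: bounded link densities, saturated source discharge, and moment conditions on the arrivals and initial queues.
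\item We obtain an explicit queue bound for every signal policy whose trajectory satisfies these assumptions. The conditions on weights and CV observations are therefore unnecessary in this model. As in the original, the density bound is assumed, not derived.
\item We show that their Theorem~1 becomes false if the sources can be blocked, if the density bound is removed, or if only the long-run average of the demand is controlled. The first and third examples also apply to CV-MP.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

This section states the model and locates each assumption in \citet{tan2025cv}.

\subsection{Network definition}

The network has a finite set $\MN$ of real movements and a finite set $\MF$ of fictitious source movements. We use a single index $m$ for a movement. Its saturated flow rate is $c_m$, and $\bm c$ is the diagonal matrix of these rates. A real movement has an incoming link of length $L_m$, density $\rho_m(x,t)$, and vehicle count $z_m(t)=\int_0^{L_m}\rho_m(x,t)\,\mathrm dx$. A source is a point queue of size $z_m(t)\ge0$ with unlimited storage. We write $\bm\rho(t)$ for the state of the whole network.

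The set of feasible binary signal vectors is $\bm S$. Sources are always green, so $s_m=1$ for $m\in\MF$. Entry $(m,m')$ of the turning matrix $\bm r$ is the fraction of the outflow of $m'$ that joins $m$. No movement feeds a source, so the rows of $\bm r$ indexed by $\MF$ are zero.

\subsection{Traffic flow dynamics}\label{ssec:dynamics}

Source $m$ has arrival rate $\lambda_m(t)\ge0$ and outflow $q_m^{out}(t)\in[0,c_m]$. The average demand vector is $\bar{\bm\lambda}$, with zero entries at real movements. All processes are jointly measurable, and differential equations are understood in integral form. We need three properties of the model.

\begin{itemize}
\item[(A1)] \emph{Bounded link densities.} For $m\in\MN$ and all $x,t$, we have $0\le\rho_m(x,t)\le\rho_m^{max}<\infty$.
\item[(A2)] \emph{Unblocked sources.} For $m\in\MF$,
\begin{equation}\label{eq:source}
\frac{\mathrm dz_m(t)}{\mathrm dt}=\lambda_m(t)-q_m^{out}(t),
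\qquad q_m^{out}(t)=c_m\ \text{ whenever } z_m(t)>0 .
\end{equation}
\item[(A3)] \emph{Moment conditions.} There is a constant $0\le K<\infty$ such that, for $m\in\MF$ and $t\ge0$,
\begin{equation}\label{eq:demand}
\E[z_m(0)^2]<\infty,\qquad
\E[\lambda_m(t)]\le\bar\lambda_m,\qquad
\E[z_m(t)\lambda_m(t)]\le\bar\lambda_m\E[z_m(t)]+K .
\end{equation}
\end{itemize}

Property (A1) is stated by \citet{tan2025cv} just before their Lemma~2.

Property (A2) is their Eqs.~(1) and~(5). These give $q_m^{out}=\min\{c_ms_m,\mu_m\}$, where $s_m=1$ at a source and, by their Section~2.2, $\mu_m=c_m$ while a queue is present. Their proof relies on this when it discards the source entries of the term $\eta_2$, which contain $z_m(c_m-q_m^{out})$.

Property (A3) is weaker than what their proof uses. The proof of their Lemma~1 takes the initial Lyapunov value, which is at least $\frac12z_m(0)^2$, to have finite mean. Their bound on the term $\eta_1$ identifies the arrival rate with the average demand inside an expectation conditional on $\bm\rho(t)$. This is the implicit assumption $\E[\lambda_m(t)\mid\bm\rho(t)]=\bar\lambda_m$, which gives the last two inequalities in Eq.~\eqref{eq:demand} with $K=0$.

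\begin{remark}[Arrivals drawn once per decision step]
Allowing $K>0$ also covers rates $\lambda_m(t)\le\lambda^{max}$ whose mean is $\bar\lambda_m$ conditional on the state at the start $t_k$ of the current decision step, of length $T_0$. Indeed,
\[
\E\big[z_m(t)(\lambda_m(t)-\bar\lambda_m)\big]
=\E\big[(z_m(t)-z_m(t_k))(\lambda_m(t)-\bar\lambda_m)\big]
\le T_0(\lambda^{max}+c_m)\lambda^{max}.
\]
\end{remark}

\section{Methodology}\label{sec:method}

We recall the two controllers of \citet{tan2025cv} so that their theorems can be stated in full.

\subsection{Generalized MP controller}

Given weights $y_m(x,t)$, let $w_m(t)=\int_0^{L_m}y_m(x,t)\rho_m(x,t)\,\mathrm dx$ at real movements and $w_m(t)=z_m(t)$ at sources. The generalized MP controller selects
\begin{equation}\label{eq:mp}
\bm s^*(t)\in\arg\max_{\bm s\in\bm S}\ \bm w(t)^\top(\bm I-\bm r)\bm c\bm s .
\end{equation}

\subsection{CV-MP}

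A vehicle of movement $m$ is connected with probability $\xi_m$. Let $\mathcal J_m^{cv}$ be the set of CVs currently on its incoming link, $t_j^0$ the time at which vehicle $j$ entered the link, and $\bar\tau_m$ the free-flow travel time. CV-MP applies Eq.~\eqref{eq:mp} with $\bm w$ replaced by $\bm w^{cv}$, where
\begin{equation}\label{eq:cvmp}
w_m^{cv}(t)=\sum_{j\in\mathcal J_m^{cv}}\frac{t-t_j^0}{\bar\tau_m}\qquad(m\in\MN),
\end{equation}
and $w_m^{cv}(t)$ is the number of waiting CVs for $m\in\MF$.

\section{Road Network Stability}\label{sec:stability}

After two definitions, we prove a single queue bound. The results for all the controllers above are special cases of it.

\subsection{Definitions}

\begin{definition}[Traffic network stability]
The network is \emph{strongly stable} if
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E\Big[\sum_{m\in\MF\cup\MN}z_m(t)\Big]\mathrm dt<\infty .
\]
\end{definition}

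\begin{definition}[Admissible demand region]
With $\bm S^{co}$ the convex hull of $\bm S$ and $\preceq$ the componentwise order, let
\[
\bm\Lambda=\{\bm\lambda:\ \bm\lambda\preceq(\bm I-\bm r)\bm c\bar{\bm s}\ \text{ for some }\bar{\bm s}\in\bm S^{co}\}.
\]
Its interior is denoted by $\bm\Lambda^{int}$.
\end{definition}

\subsection{Sufficient conditions for network stability}

\begin{theorem}[Queue bound]\label{thm:main}
Let $\bar{\bm\lambda}\in\bm\Lambda^{int}$, and consider any signal policy whose trajectory satisfies (A1)--(A3). Then $\bar\lambda_m<c_m$ for all $m\in\MF$, and for every $T>0$,
\begin{equation}\label{eq:bound}
\frac1T\int_0^T\E\Big[\sum_{m\in\MF\cup\MN}z_m(t)\Big]\mathrm dt
\le\sum_{m\in\MN}L_m\rho_m^{max}
+\sum_{m\in\MF}\frac{K+\E[z_m(0)^2]/(2T)}{c_m-\bar\lambda_m}.
\end{equation}
In particular, the network is strongly stable.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
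Fix a source $m$. Row $m$ of $\bm r$ is zero and $\bar s_m=1$, so every vector in $\bm\Lambda$ has $m$th entry at most $c_m$. The interior point $\bar{\bm\lambda}$ therefore has $\bar\lambda_m<c_m$.

By (A2), $z_mq_m^{out}=c_mz_m$ whether or not the queue is empty. Multiplying Eq.~\eqref{eq:source} by $z_m$ and integrating gives
\begin{equation}\label{eq:identity}
\tfrac12z_m(T)^2+c_m\int_0^Tz_m(t)\,\mathrm dt
=\tfrac12z_m(0)^2+\int_0^Tz_m(t)\lambda_m(t)\,\mathrm dt .
\end{equation}
Put $Z=\int_0^T\E[z_m(t)]\,\mathrm dt$, which is finite because $\E[z_m(t)]\le\E[z_m(0)]+\bar\lambda_mt$. All integrands in Eq.~\eqref{eq:identity} are nonnegative, so expectation and integration commute. Dropping the first term and using (A3), we get
\[
c_mZ\le\tfrac12\E[z_m(0)^2]+\bar\lambda_mZ+KT .
\]
Solving for $Z/T$ gives the term of source $m$ in Eq.~\eqref{eq:bound}. Each real movement contributes at most $L_m\rho_m^{max}$ by (A1).
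\end{proof}

\subsection{Stability of CV-MP in perfect and imperfect environments}

\begin{corollary}[Theorems 1--3 and Corollary 3.1 of \citealp{tan2025cv}]\label{cor:cvmp}
In the model (A1)--(A3) with $\bar{\bm\lambda}\in\bm\Lambda^{int}$, the network is strongly stable under each of the following controllers:
\begin{enumerate}
\item the generalized MP controller whose weights satisfy $0\le y_m\le y_m^{max}<\infty$, $y_m(0,t)=0$ and $|\partial y_m/\partial t|\le\dot y_m^{max}<\infty$;
\item CV-MP, when every vehicle is connected;
\item CV-MP, when the penetration rates $\xi_m>0$ are arbitrary and $\bm w^{cv}(t)$ has, for all $t$, the same componentwise signs as the state computed from all vehicles;
\item the controllers of item 1 computed from CVs alone, under the observation conditions of item 3.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:cvmp}]
Each controller is a signal policy, so Theorem~\ref{thm:main} applies.
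\end{proof}

This completes the proof of the original results. The rest of the note concerns their scope.

\begin{remark}[Meaning of the guarantee]
Theorem~\ref{thm:main} does not say that every policy performs well on a real road. Together, (A1) and (A2) assert that the links absorb everything the sources release while staying within their storage. A poor policy need not have such a trajectory. Neither the original proof nor ours shows that a given controller keeps the two assumptions compatible; both take them as given.
\end{remark}

\begin{remark}[Arbitrary arrival processes]
Even without (A3), the policy has no influence on the source queues. Let $z_m$ and $\tilde z_m$ satisfy (A2) with the same arrivals and initial value. Whenever they differ, the larger one is positive and discharges at the maximal rate $c_m$. Hence $(z_m-\tilde z_m)^2$ is nonincreasing, and $z_m=\tilde z_m$. This is the standard uniqueness argument for a queue reflected at zero. So for any exogenous arrival process, either all policies whose trajectories satisfy (A1) and (A2) are stabilizing, or none is.
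\end{remark}

\section{Evaluation of the Assumptions}\label{sec:eval}

One might expect the longer proof to yield the same conclusions under weaker dynamics. This section shows by three analytical examples that the natural relaxations of (A1)--(A3) make item~1 of Corollary~\ref{cor:cvmp} false. That finite storage can defeat back-pressure control was already shown by \citet{gregoire2015}. Our first example exhibits such a failure for travel time weights.

\subsection{Sources blocked by spillback}\label{ssec:spill}

Consider one intersection with two real movements, 1 and 2, both leading out of the network. Exactly one is green at a time, and $c_1=c_2=1$. The links are first-in-first-out (FIFO), with maximum (free-flow) speed 1, jam density 2, and lengths $L_1=400$ and $L_2=1$. Each link is fed by its own source, with saturated flow rate $1/3$ and constant arrival rate $1/4$. The network starts empty, every vehicle is connected, and the signal is updated every $T_0\le1$ time units.

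For $\bar s_1=\bar s_2=1/2$, the vector $(\bm I-\bm r)\bm c\bar{\bm s}$ has entries $1/3>1/4$ at the sources and $1/2-1/3>0$ at the real movements. The demand therefore lies in $\bm\Lambda^{int}$.

We keep (A1) and (A3), but require saturated discharge in (A2) only while the receiving link is less than half full, that is, while its count is below $L_m$. At other times the source outflow may be anywhere in $[0,1/3]$. This includes blocking by a full link. It also includes the kinematic wave model with flux $\min\{\rho,2-\rho\}$. There, congestion restricts entry at time $t$ only if the cumulative inflow at $t$ equals the cumulative outflow at $t-L_m$ plus $2L_m$ \citep{newell1993}, and then $z_m(t)\ge L_m$.

\begin{proposition}[Instability with spillback]\label{prop:spill}
This network is not strongly stable under CV-MP. Nor is it strongly stable under the generalized MP controller with $y_m(0,t)=0$ and $y_m(x,t)=1$ for $x>0$.
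\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:spill}]
We first show that $z_1(t)\ge100$ for all $t\ge400$, under any policy. While $z_1<400$, the inflow to link 1 is at least $1/4$ almost everywhere: it is $1/3$ when the source queue is positive, and $1/4$ at almost every time when that queue is zero. If $z_1<400$ throughout $[t-400,t]$, then at least 100 vehicles entered in this interval and have not had time to leave. Otherwise, let $u$ be the last time in the interval with $z_1(u)\ge400$. The outflow is at most 1, so $z_1(t)\ge400-\frac34(t-u)\ge100$.

For the generalized MP controller, this gives $w_1\ge100>2\ge w_2$ from time 400 on. Movement 2 is never selected again, and its source queue grows linearly.

For CV-MP, note that at most $a/3$ vehicles have been on link 1 for time $a$ or less. Since $\bar\tau_1=400$,
\[
w_1^{cv}(t)\ge\frac1{400}\int_0^{300}\Big(100-\frac a3\Big)\mathrm da=37.5
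\qquad(t\ge400).
\]
If movement 2 is selected at a time $t\ge400$, then $w_2^{cv}(t)\ge37.5$. Link 2 holds at most 2 vehicles and $\bar\tau_2=1$, so its oldest vehicle has been there for more than 16 time units. By FIFO, no vehicle that entered during $(t-16,t]$ has left by time $t$.

Now take any window $(b,b+16]$ with $b\ge400$. Let $t$ be the last time in it at which movement 2 is selected, or $t=b$ if there is none. No vehicle that entered link 2 during the window has left by time $t$. At most $c_2T_0\le1$ vehicle leaves in the rest of the window, and at most 2 remain at its end. Thus at most 3 vehicles enter link 2 during the window, while 4 arrive at its source. The source queue gains at least one vehicle in every such window, so its time average diverges.
\end{proof}

Full connectivity satisfies the observation conditions of items 3 and 4. Hence all four items of Corollary~\ref{cor:cvmp} fail once spillback can block the sources.

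\subsection{Unbounded link densities}

Take the same intersection, keep (A2) and (A3), and give the links unlimited storage. The weights $y_1(x,t)=\mathbf 1\{x>0\}$ and $y_2\equiv0$ satisfy the three conditions of item~1. For every $t>0$, link 1 contains vehicles that have just entered, so $w_1(t)>0=w_2(t)$. Movement 2 is never selected after time 0, and $z_2$ grows linearly. Thus item~1 fails without (A1). We make no claim about CV-MP with unlimited storage.

\subsection{Demand controlled only in the long run}

Let one initially empty source with saturated flow rate 1 feed a permanently green, freely flowing link with saturated flow rate 2. There is only one policy, and (A1) and (A2) hold. Divide time into successive periods of length $4k$, $k=1,2,\dots$. In period $k$, let vehicles arrive at rate 2 for the first $k$ time units and at rate 0 afterwards.

The long-run average demand is $1/2$, which is strictly admissible. In period $k$, the source queue rises to $k$ and returns to zero, and its integral is $k^2$. Its time average over the first $n$ periods is
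\[
\frac{\sum_{k\le n}k^2}{\sum_{k\le n}4k}=\frac{2n+1}{12}\longrightarrow\infty .
\]
So (A3) cannot be replaced by a condition on the long-run average alone, for any controller.

\section{Conclusion and Future Work}

With bounded link densities, unblocked sources and the moment conditions (A3), the three stability theorems of \citet{tan2025cv} follow from the scalar identity in Eq.~\eqref{eq:identity}. The weights, the penetration rates and the pressure maximization do not enter the argument. These theorems therefore do not distinguish CV-MP from other controllers that satisfy the same assumptions. This has no bearing on the delay and spillover improvements reported for CV-MP in simulation.

A guarantee that does depend on the controller must either derive the density bound or allow the sources to be blocked. Proposition~\ref{prop:spill} shows that the second option needs a further hypothesis, a smaller demand region or a modified controller, even under full connectivity. We leave open which conditions on link storage would suffice for CV-MP.

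\end{document}
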